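\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Gq}{\mathscr{G}^{\mathrm{quad}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SJ}{\mathbf{SJ}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds for Certifying Monotonicity in Games\\ via Arbitrary Semidefinite Hierarchies}
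\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leon, Sakos, Sim and Varvitsiotis showed that monotone polynomial games can be approximated arbitrarily well by games with a sum-of-squares (SOS) certificate, and that almost all of them have one. We determine how much could be gained by replacing their hierarchy with any other semidefinite programs in which the payoffs enter affinely. Consider payoffs of a fixed degree $d\ge4$ on a compact convex set of joint actions with nonempty interior in $\R^m$, where $m\ge67$. We prove that the smallest such program that describes the monotone games to accuracy $\eps$ has size $\eps^{-\Theta(m)}$ for all small $\eps$, with absolute constants in the exponent. On products of boxes, balls and simplices, inverse polynomial in $m$ is small enough. On the cube the SOS hierarchy attains this order, so it is optimal up to a constant factor in the exponent. The lower bound is unconditional and holds in fixed dimension, where NP-hardness gives no information and earlier methods exclude only exact descriptions. On polytopes the degree threshold is sharp. We also prove lower bounds for cubic games on balls, for concave games, and for extensive-form games with imperfect recall. The proof averages an arbitrary positive semidefinite factorization into a smooth one, and then extracts a sum of squares from it with a loss that does not depend on the size of the matrices.
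\end{abstract}

\section{Introduction}

In a continuous game, each of $n$ players picks an action $x_i$ from a compact convex set $\X_i\subset\R^{m_i}$ and receives a payoff $u_i(x)$. Rosen~\cite{Rosen} isolated two conditions under which such games are well behaved. Concavity of each payoff in the player's own action yields a Nash equilibrium. The stronger condition of monotonicity, in its strict form, makes the equilibrium unique.

Leon, Sakos, Sim and Varvitsiotis~\cite{LSSV} studied how to verify these conditions for polynomial payoffs. They proved that the problem is NP-hard, and introduced the classes of $\ell$-SOS-monotone games, $\ell=1,2,\dots$. Each class is described by one semidefinite program (SDP) in which the payoff coefficients enter affinely. One can therefore optimize over it, for instance to find the certified game closest to a given game. Under an Archimedean assumption, the union of these classes is dense in the monotone games and contains almost all of them.

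These guarantees are reached only in the limit, and the SDPs grow quickly. On a cube of dimension $m=m_1+\dots+m_n$, the best known convergence rate~\cite{Optimal} gives accuracy $\eps$ at size of order $\eps^{-m/2}$. A different formulation could conceivably do exponentially better. For example, a polygon needs about $\eps^{-1/2}$ sides to approximate a disk, but a linear program with auxiliary variables needs only $O(\log(1/\eps))$ inequalities~\cite{BTN}. NP-hardness does not exclude such a gain. Once the degree and a semialgebraic action set are fixed, the monotone games form a fixed semialgebraic set, and membership is decided by the signs of finitely many polynomials. This leads to our question:

\begin{quote}\centering
\emph{Can some other semidefinite hierarchy approximate the monotone games with much smaller programs?}
\end{quote}

\paragraph{Our Techniques and Contributions.}
Two kinds of lower bounds against arbitrary SDPs are closest to this question. Scheiderer~\cite{Scheiderer} proved that certain cones of nonnegative polynomials have no exact semidefinite description. His argument works near a generic point and gives no rate for approximate descriptions. Lee, Raghavendra and Steurer~\cite{LRS} proved bounds that tolerate approximation, but their bounds grow with the dimension and concern polytopes, which have exact descriptions in each fixed dimension. To our knowledge, no lower bound polynomial in $1/\eps$ was known for semidefinite approximations of any fixed convex semialgebraic set.

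We obtain such a bound in two steps. A small SDP gives matrix-valued functions that factor a certain quartic kernel, and these functions may be very irregular. We design the kernel so that both functions can be averaged without changing their pairing, and show that the averages are smooth. We then show that two smooth factors force a fixed quartic form to be close to a sum of squares, whatever the size of the matrices. The size $r$ enters only through the smoothness bound, as $r^{O(1/m)}$, which is why the exponent is linear in $m$. The results below assume that the joint action set is full-dimensional and that $\eps$ is small.

\begin{itemize}
\item For degree $d\ge4$ and dimension $m\ge67$, the least size of an SDP that describes the monotone games to accuracy $\eps$ lies between $\eps^{-(m-66)/3000}$ and $\eps^{-2m}$. This holds however the coordinates are divided among the players (cf.~Theorem~\ref{thm:main}).
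\item Cubic games on polytopes have an exact description. Cubic games on two Euclidean balls of large dimension $m/2$ need size $\eps^{-\Omega(\sqrt m)}$ (cf.~Theorem~\ref{thm:cubic}).
\item For $d\ge4$ and $m\ge67$, the hierarchy of~\cite{LSSV} on the cube is optimal up to an absolute constant in the exponent. Certifying all but a fraction $\gamma$ of the monotone games needs size polynomial in $1/\gamma$ (cf.~Corollaries~\ref{cor:sos} and~\ref{cor:volume}).
\item Analogous bounds hold for concavity and on a fixed game tree with imperfect recall (cf.~Theorem~\ref{thm:concave} and Corollary~\ref{cor:efg}).
\end{itemize}

\section{Preliminaries}

\subsection{Polynomial \& Monotone Games}

The joint action set $\X=\X_1\times\dots\times\X_n\subset\R^m$ is compact and convex with nonempty interior, and every $m_i\ge1$. We scale it so that
\begin{equation}\label{eq:round}
x^\circ+[-\rho,\rho]^m\subseteq\X\subseteq[-1,1]^m
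\end{equation}
for some point $x^\circ$ and some $0<\rho\le1$. Probability simplices are made full-dimensional by dropping one coordinate. For products of simplices, unit balls and unit cubes, one can take $\rho=1/(2m)$.

A game $\G$ of degree $d$ is a tuple $(u_1,\dots,u_n)$ of polynomials of degree at most $d$. These games form a vector space of dimension $N=n\binom{m+d}{d}$. As in~\cite{LSSV}, $\|\G\|$ is the largest absolute value of a payoff coefficient. Let $\SJ_\G(x)$ be the symmetric part of the Jacobian of $(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)$. It is linear in $\G$, and $\G$ is \emph{monotone} exactly when $\SJ_\G(x)\preceq0$ for all $x\in\X$. We write $\M$ for the convex cone of monotone games and $\M_1$ for its members of norm at most $1$. The game $\Gq$ with payoffs $-\|x_i\|_2^2$ has norm $1$ and $\SJ_{\Gq}=-2\I$.

We write $\PSD^r$ for the real positive semidefinite $r\times r$ matrices, and $\|\cdot\|_\op$, $\|\cdot\|_\Fr$, $\|\cdot\|_{\tr}$ for the operator, Frobenius and trace norms.

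\subsection{Semidefinite Classes of Games}

\begin{definition}\label{def:class}
A \emph{semidefinite class of size $r$} is a set of games of the form
\[
\K=\{\G \mid \text{there is a real vector } z \text{ with } \mathcal E(\G,z)=0 \text{ and } \mathcal L(\G,z)\succeq0\},
\]
where $\mathcal E$ and $\mathcal L$ are affine and $\mathcal L$ takes values in the symmetric $r\times r$ matrices. The class is \emph{$\eps$-accurate} if
\begin{enumerate}
\item[(i)] every game in $\M_1$ is within distance $\eps$ of some game in $\K$, and
\item[(ii)] every $\G\in\K$ satisfies $\SJ_\G(x)\preceq\eps\I$ for all $x\in\X$.
\end{enumerate}
We write $r(\eps)$ for the least size of an $\eps$-accurate class.
\end{definition}

Several matrix or scalar inequalities count as one block-diagonal inequality. Auxiliary variables and equations are free, and the coefficients are arbitrary real numbers. Condition (ii) holds whenever membership in $\K$ certifies monotonicity, and it also allows small errors. Condition (i) is the least one needs if projection onto $\K$ is to replace projection onto $\M$.

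The main example is the class of $\ell$-SOS-monotone games of~\cite{LSSV}. On the cube $\X=[-1,1]^m$, it consists of the games with
\begin{equation}\label{eq:sos}
-y^\T\SJ_\G(x)y=\sigma_0+\sum_{j=1}^m(1-x_j^2)\sigma_j+(1-\|y\|_2^2)\,p_0 .
\end{equation}
Here $x_j$ is the $j$-th coordinate of $x$, the $\sigma_j$ are sums of squares, and $\sigma_j,p_0\in\R[x,y]$ have degree at most $2\ell$. Using Gram matrices for the $\sigma_j$, this is a semidefinite class of size $(m+1)\binom{2m+\ell}{\ell}$, and it is contained in $\M$.

\section{The Cost of Certifying Monotonicity in Polynomial Games}

The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $d\ge4$ there is a constant $C(d)$ with the following property. If $m\ge67$ and $\X$ satisfies~\eqref{eq:round}, then for games of degree $d$,
\[
\eps^{-(m-66)/3000}\ \le\ r(\eps)\ \le\ \eps^{-2m}
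\qquad\text{for all } 0<\eps\le(\rho/m)^{C(d)} .
\]
\end{theorem}

The upper bound comes from testing $\SJ_\G$ on a grid, so the content of the theorem is the lower bound. For a fixed action set, it says that the size is exponential in the number of digits of accuracy. For growing $m$ and $\rho\ge1/(2m)$, it says that a sufficiently small inverse polynomial accuracy costs $2^{\Theta(m\log m)}$. The hard games are quartic and give all players the same payoff.

In degree three the answer depends on the action sets. The next theorem is proved in Appendix~\ref{app:cubic}.

\begin{theorem}\label{thm:cubic}
Let $d=3$.
\begin{enumerate}
\item If $\X$ is a polytope with $V$ vertices, then $\M$ is a semidefinite class of size $mV$.
\item Suppose that there are two players, each with the Euclidean unit ball of $\R^{m/2}$ as action set, and that $m/2\ge(2k+5)^2$ for an integer $k\ge15$. Then $r(\eps)\ge\eps^{-(k-14)/750}$ for all $0<\eps\le m^{-C}$, where $C$ is an absolute constant.
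\end{enumerate}
\end{theorem}

\subsection{A Quartic Kernel without Small Factorizations}\label{sec:kernel}

All of our lower bounds come from one kernel. Choi~\cite{Choi} proved that the biquadratic form
\[
\sum_{i=1}^3\bigl(p_i^2q_i^2+2p_i^2q_{i+1}^2-2p_ip_{i+1}q_iq_{i+1}\bigr),\qquad p,q\in\R^3,
\]
with indices modulo $3$, is nonnegative but not a sum of squares. The sums of squares of polynomials of degree at most two form a closed cone. We may therefore add a small positive multiple of $\|p\|_2^2\|q\|_2^2$ and obtain a biquadratic form $f$ on $\R^6$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:f}
f(p,q)\ge\kappa\|p\|_2^2\|q\|_2^2
\qquad\text{and}\qquad
\sup_{[-1,1]^6}|f-\sigma|\ge\kappa
\end{equation}
for every sum of squares $\sigma$ of degree at most four. We fix $f$ and $\kappa$, and call a constant \emph{absolute} if it depends only on them.

For a matrix $A\in\R^{6\times k}$, let $A'$ and $A''$ be its first and last three rows. We use the same notation for vectors in $\R^6$. For $g=(g_1,g_2)\in\R^k\times\R^k$, put $A\circ g=(A'g_1,A''g_2)\in\R^6$. With $R=k+1$, consider the indices
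\begin{align*}
a&=(A,B,s), & A,B&\in[-1,1]^{6\times k}, & s&\in[-R,R]^6,\\
w&=(g,h,t), & g,h&\in[-1,1]^{2k}, & t&\in[-R,R]^6,
\end{align*}
and define
\begin{equation}\label{eq:F}
F_k(a,w)=f(A\circ g+B\circ h+t-s).
\end{equation}

\begin{theorem}\label{thm:kernel}
There is an absolute constant $C_0$ with the following property. Let $k\ge15$ and $r\ge1$. If Borel maps $P,Q$ with values in $\PSD^r$ satisfy $|\tr(P(a)Q(w))-F_k(a,w)|\le\eta$ for all $a$ and $w$, then
\[
\eta\ \ge\ k^{-C_0}\,r^{-720/(k-14)} .
\]
\end{theorem}

The proof is in Appendices~\ref{app:smooth} and~\ref{app:kernel}. The two bilinear terms in~\eqref{eq:F} play symmetric roles in it. Once $A$ and $h$ are frozen, $A\circ g$ can be absorbed into $t$, and $B\circ h$ into $s$. We can then average $Q$ over $g$ and $P$ over $B$, and the averages factor $f(t-s)$ with the same error. For a typical choice of $A$ and $h$, each average gains $k/2$ derivatives in $L^2$.

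\section{Consequences for SOS-Monotone Games}

Theorem~\ref{thm:main} limits how far the density theorem of~\cite{LSSV} can be improved by a change of hierarchy. Both corollaries in this section are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sos}
Fix $d\ge4$ and $m\ge67$, and let $\X=[-1,1]^m$. For all small $\eps$, some class of $\ell$-SOS-monotone games is $\eps$-accurate and has size
\[
O_{m,d}\bigl(\eps^{-m/2}\bigr)\ \le\ O_{m,d}\bigl(r(\eps)^{C}\bigr),
\]
where $C$ is an absolute constant.
\end{corollary}

The first estimate is a direct consequence of the convergence rate in~\cite{Optimal}. What is new is the comparison with every other semidefinite class, with an exponent that depends on neither $m$ nor $d$.

Next, we quantify the result of~\cite{LSSV} that almost every monotone game is certified at a finite level.

\begin{corollary}\label{cor:volume}
Fix $d\ge4$, $m\ge67$ and $\X$ as in~\eqref{eq:round}. Consider semidefinite classes $\K\subseteq\M$ that contain all but a fraction $\gamma$ of $\M_1$ in Lebesgue measure. As $\gamma\to0$, the least size of such a class is $\gamma^{-\Theta(1)}$, with constants depending on $\X$, $n$ and $d$.
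\end{corollary}

\section{Modifications for Concavity}

A game is \emph{concave} exactly when the block-diagonal matrix $\mathbf H_\G(x)$ with blocks $\nabla^2_{x_i}u_i(x)$ is negative semidefinite on $\X$. Define $r_{\mathrm c}(\eps)$ as in Definition~\ref{def:class}, with concave games in place of monotone games and $\mathbf H_\G$ in place of $\SJ_\G$. Test directions must now lie in the block of one player, so the division of the coordinates matters. The proof of the following theorem is in Appendix~\ref{app:concave}.

\begin{theorem}\label{thm:concave}
Let $\X$ satisfy~\eqref{eq:round}. Suppose that either $d\ge4$ and $m_*=\max_i m_i$, or $d\ge6$ and $m_*=\lceil m/2\rceil$. If $m_*\ge67$, then
\[
\eps^{-(m_*-66)/3000}\ \le\ r_{\mathrm c}(\eps)\ \le\ \eps^{-2m}
\qquad\text{for all } 0<\eps\le(\rho/m)^{C(d)},
\]
where $C(d)$ depends only on $d$.
\end{theorem}

\section{Application: Game Trees with Imperfect Recall}

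Expected payoffs in an extensive-form game are polynomials in the behavioral strategies~\cite{PR}. The experiments in~\cite{LSSV} use this to search for the nearest certified game with a given information structure. Our bound applies to that task already on a shallow tree.

Let $\Gamma_{m,d}$ have $m$ information sets, each with actions $0$ and $1$, assigned to the players in any way. Chance draws $(j_1,\dots,j_d)$ uniformly from $\{1,\dots,m\}^d$, and play visits the information sets $j_1,\dots,j_d$ in this order. A repeated index makes its owner absent-minded. A behavioral profile is a point $x\in[0,1]^m$, whose $j$-th coordinate is the probability of action $1$ at information set $j$. As before, we measure distances on the coefficients of the expected payoffs.

\begin{corollary}\label{cor:efg}
The monotone games on $\Gamma_{m,3}$ form a semidefinite class of size $m2^m$. On $\Gamma_{m,4}$, which has $16m^4$ leaves, $r(\eps)=\eps^{-\Theta(m)}$ for all $m\ge67$ and $0<\eps\le m^{-C}$, where all constants are absolute.
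\end{corollary}

\begin{proof}
Fix a chance outcome $(j_1,\dots,j_d)$ and $0\le l\le d$. Pay $m^d$ at the leaves below this outcome whose first $l$ actions are $1$, and pay $0$ elsewhere. The expected payoff is $x_{j_1}\cdots x_{j_l}$. Hence the expected payoffs on $\Gamma_{m,d}$ are exactly the polynomials of degree at most $d$. Now apply Theorem~\ref{thm:cubic}, and Theorem~\ref{thm:main} with $\rho=1/2$.
\end{proof}

\section{Discussion}

From degree four and dimension $67$ on, the cost $\eps^{-\Theta(m)}$ of approximating the monotone games cannot be avoided by any choice of semidefinite hierarchy. We have not optimized the constants $67$ and $3000$. Our results leave open whether the true exponent is close to $m/2$, and whether size polylogarithmic in $1/\eps$ is possible for quartic games in small dimension.

The lower bound concerns a single SDP in which the game enters affinely, as in the programs of~\cite{LSSV}. It does not restrict algorithms that adapt their constraints to the input, such as cutting-plane or branch-and-bound methods. It also leaves room for small SDPs on structured families of games that avoid our hard instances.

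\appendix

\section{Additional Related Work}

\paragraph{Limits of SOS and of General SDPs.}
Ahmadi and Parrilo~\cite{AP} determined the degrees and dimensions in which global convexity always has an SOS certificate. Zheng, Sim and Varvitsiotis~\cite{ZSV} use a global version of SOS-monotonicity to solve games with imperfect recall. The worst-case error of the SOS hierarchy on the cube was bounded in~\cite{BS} and determined to be $\Theta(\ell^{-4})$ in~\cite{Optimal}. These results concern SOS certificates only. Scheiderer's theorem~\cite{Scheiderer} on exact descriptions was extended to separable states in~\cite{Fawzi} and to copositive matrices in~\cite{BKT}. The nonexistence of an exact description of $\M$ is within reach of those methods, and we regard only the quantitative bounds as new. Harrow, Natarajan and Wu~\cite{HNW} used~\cite{LRS} to obtain bounds for approximating separable states that grow with the dimension.

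\paragraph{Origins of the Techniques.}
The passage from SDPs to factorizations is due to~\cite{GPT,FMPTW}, and our rescalings are variants of those in~\cite{BDP,LRS}. Scheiderer's idea of testing a description on translates of a non-SOS form underlies Lemma~\ref{lem:smooth}, which is a quantitative version of that obstruction; see also~\cite{Fawzi}. The smoothing estimate is of the same kind as velocity averaging in kinetic theory~\cite{GLPS}, and is a continuous analogue of the discrepancy bound for inner products~\cite{CG}. Freezing part of each index to obtain a product distribution is familiar from communication complexity~\cite{Razborov}. The embedding of a biquadratic form in the Hessian of a convex quartic is adapted from~\cite{AOPT}.

\section{Omitted Proofs from Main Text}

Throughout, $C$ denotes an absolute constant whose value may change between occurrences, and $\Omega=[-1,1]^6$.

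\subsection{Smooth Factorizations}\label{app:smooth}

The important feature of the next lemma is that its bound does not involve $r$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge1$, and let $P,Q\colon\R^6\to\PSD^r$ be $C^4$ maps such that
\[
\|\partial^\alpha P(s)\|_\op\le\Lambda,\qquad\|\partial^\alpha Q(t)\|_{\tr}\le\Lambda
\qquad\text{for all } s,t \text{ and } |\alpha|\le4 .
\]
If $|\tr(P(s)Q(t))-f(t-s)|\le\eta$ for all $s,t\in\Omega$, then $\eta\ge c\Lambda^{-24}$.
\end{lemma}

\begin{proof}
Let $0<\beta\le1/2$ be an absolute constant, to be chosen at the end. The constants $C$ below do not depend on $\beta$. Put
\[
\theta=\beta/\Lambda,\qquad\delta=\beta^{7/2}\Lambda^{-6},
\]
and suppose for a contradiction that $\eta\le(\beta\delta)^4=\beta^{18}\Lambda^{-24}$. Split $P=U^2+D$, where
\[
U=P(P+\theta\I)^{-1/2},\qquad D=\theta P(P+\theta\I)^{-1}.
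\]
Both matrices are symmetric, $0\preceq D\preceq P$, and $D\preceq\theta\I$.

\emph{Step 1: the contribution of $D$ is negligible.}
Fix $s\in\delta\Omega$, and let $\psi(z)=\tr(D(s)Q(s+z))$. For $z\in\beta\delta\Omega$ we have $s+z\in\Omega$, so
\[
0\le\psi(z)\le\tr(P(s)Q(s+z))\le f(z)+\eta\le C(\beta\delta)^4 .
\]
The fourth derivatives of $\psi$ are at most $\theta\Lambda=\beta$ in absolute value. Hence the cubic Taylor polynomial $\psi_3$ of $\psi$ at $0$ satisfies $|\psi(z)-\psi_3(z)|\le C\beta\|z\|_\infty^4$ for all $z$. In particular $|\psi_3|\le C(\beta\delta)^4$ on $\beta\delta\Omega$. By equivalence of norms on cubic polynomials, its coefficients of degree $j$ are at most $C(\beta\delta)^{4-j}$ in absolute value. Since $j\le3$, it follows that $|\psi_3|\le C\beta\delta^4$ on $\delta\Omega$. Taking $z=-s$ gives
\[
0\le\tr(D(s)Q(0))\le C\beta\delta^4 .
\]
Put $W(s)=Q(0)^{1/2}U(s)$. Then $\|W(s)\|_\Fr^2=\tr(P(s)Q(0))-\tr(D(s)Q(0))$. Since $f$ is even,
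\begin{equation}\label{eq:W}
\bigl|\,\|W(s)\|_\Fr^2-f(s)\bigr|\le C\beta\delta^4\qquad\text{for all } s\in\delta\Omega .
\end{equation}

\emph{Step 2: $W$ is nearly quadratic.}
By the spectral theorem,
\[
U=\frac2\pi\int_0^\infty\bigl(\I-(\theta+\tau^2)Z_\tau\bigr)\,d\tau,
\qquad Z_\tau=\bigl(P+(\theta+\tau^2)\I\bigr)^{-1}.
\]
We have $\partial Z_\tau=-Z_\tau(\partial P)Z_\tau$. So a derivative of $Z_\tau$ of order between $1$ and $3$ is a signed sum of boundedly many products, each with $j$ derivatives of $P$ and $j+1$ copies of $Z_\tau$ as factors, where $1\le j\le3$. Since $\|Z_\tau\|_\op\le(\theta+\tau^2)^{-1}$, we may differentiate under the integral. Using $\Lambda\ge\theta$, we get for $|\alpha|=3$ that
\[
\|\partial^\alpha U\|_\op\le C\sum_{j=1}^3\int_0^\infty\frac{\Lambda^j\,d\tau}{(\theta+\tau^2)^j}\le C\Lambda^3\theta^{-5/2}.
\]
Moreover $\|Q(0)^{1/2}\|_\Fr\le\Lambda^{1/2}$. Therefore $\|\partial^\alpha W\|_\Fr\le C\beta^{-5/2}\Lambda^6=C\beta/\delta$. The quadratic Taylor polynomial $W_2$ of $W$ at $0$ thus satisfies $\|W-W_2\|_\Fr\le C\beta\delta^2$ on $\delta\Omega$.

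\emph{Step 3: rescaling.}
By~\eqref{eq:W}, $\|W\|_\Fr\le C\delta^2$ on $\delta\Omega$. Hence~\eqref{eq:W} remains true with $W_2$ in place of $W$. The polynomial $\sigma(s)=\delta^{-4}\|W_2(\delta s)\|_\Fr^2$ is a sum of squares of degree at most four. Since $f$ is homogeneous of degree four, $|\sigma-f|\le C\beta$ on $\Omega$. For $\beta<\kappa/C$ this contradicts~\eqref{eq:f}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

We may assume $\eta\le1$. Then $0\le\tr(P(a)Q(w))\le\mu$ for all $a,w$, where $\mu=Ck^4$. Expectations below are over independent uniform entries in $[-1,1]$. For $\xi\in\R^6$ we write $|\xi|=\|\xi\|_\infty$, and the Fourier transform is $\widehat G(\xi)=\int G(t)e^{-2\pi\mathrm i\langle\xi,t\rangle}dt$.

\paragraph{Step 1: bounding the factors.}
We first arrange that
\begin{equation}\label{eq:traces}
\tr P(a)\le\mu,\qquad\tr Q(w)\le r\qquad\text{for all } a,w .
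\end{equation}
If all the $P(a)$, or all the $Q(w)$, have a common nonzero kernel vector, compress both families to its orthogonal complement. This preserves $\tr(P(a)Q(w))$. Repeat until neither family has such a vector. Each family then has a positive definite convex combination. The one for $P$ shows that the $Q(w)$ are bounded. So the determinant attains a positive maximum on their closed convex hull, at some matrix $Q_*$.

Replace $Q$ by $Q_*^{-1/2}QQ_*^{-1/2}$ and $P$ by $Q_*^{1/2}PQ_*^{1/2}$, so that the maximizer becomes $\I$. First-order optimality gives $\tr(Q(w)-\I)\le0$. Since $\I$ is in the closed convex hull of the $Q(w)$, we also have $\tr P(a)\le\mu$. Padding with zeros restores the size $r$ and gives~\eqref{eq:traces}.

\paragraph{Step 2: averaging.}
Extend $P(A,B,s)$ and $Q(g,h,t)$ by zero to all $s,t\in\R^6$. For fixed $A$ and $h$, define
\[
P_1(s)=\E_B\,P(A,B,s+B\circ h),\qquad Q_1(t)=\E_g\,Q(g,h,t-A\circ g).
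\]
These maps are bounded, compactly supported and positive semidefinite. If $s,t\in\Omega$, the shifted arguments lie in $[-R,R]^6$, and the argument of $f$ in~\eqref{eq:F} equals $t-s$ for every $B$ and $g$. By bilinearity,
\begin{equation}\label{eq:avg}
|\tr(P_1(s)Q_1(t))-f(t-s)|\le\eta\qquad\text{for all } s,t\in\Omega .
\end{equation}
Shifts do not change integrals over $\R^6$, so
\begin{equation}\label{eq:mass}
\int\tr P_1\le(2R)^6\mu,\qquad\int\tr Q_1\le(2R)^6r,\qquad
\iint\tr(P_1(s)Q_1(t))\,ds\,dt\le(2R)^{12}\mu .
\end{equation}

\paragraph{Step 3: decay of the Fourier transforms.}
Let $G$ be a square-integrable matrix-valued function on $[-1,1]^k$, and let $\lambda\ne0$. Then
\begin{equation}\label{eq:osc}
\E_b\bigl\|\E_v\,G(v)e^{-2\pi\mathrm i\lambda\langle b,v\rangle}\bigr\|_\Fr^2
\le2^{-3k}\int_{\R^k}\|\widehat G(\lambda b)\|_\Fr^2\,db
=(4|\lambda|)^{-k}\,\E_v\|G(v)\|_\Fr^2
\end{equation}
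by Plancherel's theorem in $\R^k$. Let $\widehat P$ and $\widehat Q$ denote Fourier transforms in the last argument. We have
\[
\widehat{P_1}(\xi)=\E_B\,\widehat P(A,B,\xi)\,e^{2\pi\mathrm i\langle\xi,B\circ h\rangle},\qquad
\widehat{Q_1}(\xi)=\E_g\,\widehat Q(g,h,\xi)\,e^{-2\pi\mathrm i\langle\xi,A\circ g\rangle}.
\]
Fix $\xi\ne0$, and choose $j$ with $|\xi_j|=|\xi|$. We treat $j\le3$; for $j\ge4$, exchange the subscripts $1$ and $2$ on $g$ and $h$.

For $\widehat{P_1}$, use Jensen's inequality to move the expectation over all rows of $B$ except the $j$-th outside the squared norm. Those rows then contribute only a scalar phase, which can be dropped. Apply~\eqref{eq:osc} with $v$ the $j$-th row of $B$, with $b=h_1$ and with $\lambda=-\xi_j$.

For $\widehat{Q_1}$, move the expectation over $g_2$ outside the squared norm. Fix all rows of $A$ except the $j$-th, and absorb their phases into $G$. Apply~\eqref{eq:osc} with $v=g_1$, with $b$ the $j$-th row of $A$ and with $\lambda=\xi_j$.

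Averaging over the remaining variables gives
\begin{align*}
\E_{A,h}\|\widehat{P_1}(\xi)\|_\Fr^2&\le|\xi|^{-k}\,\E_{A,B}\|\widehat P(A,B,\xi)\|_\Fr^2,\\
\E_{A,h}\|\widehat{Q_1}(\xi)\|_\Fr^2&\le|\xi|^{-k}\,\E_{g,h}\|\widehat Q(g,h,\xi)\|_\Fr^2 .
\end{align*}
Multiply by $|\xi|^k$ and integrate. Plancherel's theorem in $\R^6$ and~\eqref{eq:traces} show that
\begin{equation}\label{eq:sobolev}
\int|\xi|^k\Bigl(\mu^{-2}\|\widehat{P_1}(\xi)\|_\Fr^2+r^{-2}\|\widehat{Q_1}(\xi)\|_\Fr^2\Bigr)d\xi\le2(2R)^6
\end{equation}
holds on average over $(A,h)$. We fix a pair $(A,h)$ for which it holds.

Put $L=r^{3/(k-14)}\ge1$. Since $k\ge15$, we have $\int_{|\xi|>L}|\xi|^{8-k}d\xi\le CL^{14-k}=Cr^{-3}$. By the Cauchy--Schwarz inequality, \eqref{eq:sobolev} and $\|\cdot\|_{\tr}\le\sqrt r\,\|\cdot\|_\Fr$,
\begin{equation}\label{eq:tails}
\int_{|\xi|>L}|\xi|^4\|\widehat{P_1}(\xi)\|_\op\,d\xi\le Ck^7r^{-3/2},\qquad
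\int_{|\xi|>L}|\xi|^4\|\widehat{Q_1}(\xi)\|_{\tr}\,d\xi\le Ck^3 .
\end{equation}

\paragraph{Step 4: a change of basis for the low frequencies.}
Let
\[
S=\int P_1(s)\,ds+\frac1r\I,\qquad P_2=S^{-1/2}P_1S^{-1/2},\qquad Q_2=S^{1/2}Q_1S^{1/2}.
\]
The pair $P_2,Q_2$ still satisfies~\eqref{eq:avg}. Since $P_2\succeq0$ and $\int P_2\preceq\I$, all complex unit vectors $v,v'$ satisfy
\[
|v^*\widehat{P_2}(\xi)v'|\le\int(v^*P_2v)^{1/2}(v'^*P_2v')^{1/2}\le1 .
\]
Thus $\|\widehat{P_2}(\xi)\|_\op\le1$ for every $\xi$. By~\eqref{eq:mass}, also
\[
\|\widehat{Q_2}(\xi)\|_{\tr}\le\int\tr(SQ_1(t))\,dt\le(2R)^{12}\mu+(2R)^6\le Ck^{16}.
\]
We use these two bounds for $|\xi|\le L$. For $|\xi|>L$ we use~\eqref{eq:tails}, together with $\|S^{-1}\|_\op\le r$ and $\|S\|_\op\le Ck^{10}$. This gives
\[
\int(1+|\xi|)^4\Bigl(\|\widehat{P_2}(\xi)\|_\op+\|\widehat{Q_2}(\xi)\|_{\tr}\Bigr)d\xi\le Ck^{16}L^{10}.
\]
By Fourier inversion, $P_2$ and $Q_2$ agree almost everywhere with $C^4$ maps that satisfy the derivative bounds of Lemma~\ref{lem:smooth} with $\Lambda=Ck^{16}L^{10}$. By continuity, these maps are positive semidefinite everywhere and satisfy~\eqref{eq:avg} on all of $\Omega\times\Omega$. The lemma gives
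\[
\eta\ge c\,(Ck^{16})^{-24}L^{-240}\ge k^{-C_0}r^{-720/(k-14)}
\]
for a suitable absolute constant $C_0$. \qed

\subsection{From Semidefinite Classes to Factorizations}

\begin{lemma}\label{lem:transfer}
Let $15\le k\le m$, and let $\X$ satisfy~\eqref{eq:round}. Suppose that there are semialgebraic maps $a\mapsto\G_a\in\M_1$ and $w\mapsto(x_w,y_w)\in\X\times\R^m$ such that $\|y_w\|_1\le(m/\rho)^{C_1}$ and
\begin{equation}\label{eq:realize}
-y_w^\T\,\SJ_{\G_a}(x_w)\,y_w=F_k(a,w)\qquad\text{for all } a,w .
\end{equation}
Then $r(\eps)\ge\eps^{-(k-14)/750}$ for all $0<\eps\le(\rho/m)^{C_2}$, where $C_2$ depends only on $d$ and $C_1$.
\end{lemma}

\begin{proof}
Let $\K$ be an $\eps$-accurate class of size $r$. By condition (ii), the affine function
\[
\lambda_w(\G)=\eps\|y_w\|_2^2-y_w^\T\SJ_\G(x_w)y_w
\]
is nonnegative on $\K$. By condition (i), for each $a$ there is a feasible pair $(\G'_a,z_a)$ with $\|\G'_a-\G_a\|\le\eps$. On $[-1,1]^m$, each entry of $\SJ_\G(x)$ is at most $d^2(m+1)^d\|\G\|$ in absolute value. Hence
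\[
|\lambda_w(\G'_a)-F_k(a,w)|\le\eta,\qquad\text{where }\ \eta=2d^2(m+1)^d(m/\rho)^{2C_1}\eps .
\]

Let $\mathcal Z$ be the set of feasible pairs $(\G,z)$, and let $\mathcal A$ be its affine hull. Choose a point of $\mathcal Z$ at which $\mathcal L$ has maximal rank, and let $\mathcal V$ be the range of $\mathcal L$ there. Averaging with this point shows that the range of $\mathcal L$ lies in $\mathcal V$ throughout $\mathcal Z$, and hence throughout $\mathcal A$. So $\mathcal Z$ is defined within $\mathcal A$ by $\mathcal L_{\mathcal V}\succeq0$, where $\mathcal L_{\mathcal V}$ is the compression of $\mathcal L$ to $\mathcal V$. This inequality is strictly feasible. Strong duality gives $Y_w\succeq0$ and $c_w\ge0$ such that
\[
\lambda_w(\G)=\tr\bigl(Y_w\mathcal L_{\mathcal V}(\G,z)\bigr)+c_w\qquad\text{for all } (\G,z)\in\mathcal A .
\]
The admissible choices of $(\G'_a,z_a)$ and of $(Y_w,c_w)$ form semialgebraic families of nonempty sets. We can therefore make these choices semialgebraic, and in particular Borel.

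The matrices $P(a)=\mathcal L_{\mathcal V}(\G'_a,z_a)\oplus1$ and $Q(w)=Y_w\oplus c_w$ have size at most $r+1$ and satisfy $\tr(P(a)Q(w))=\lambda_w(\G'_a)$. For $C_2$ large enough we have $k^{C_0}\eta\le\eps^{0.98}$, and Theorem~\ref{thm:kernel} gives
\[
r+1\ge\eps^{-0.98(k-14)/720}.
\]
Since $0.98/720>1/750$, the right-hand side is at least $2\eps^{-(k-14)/750}$ after a further increase of $C_2$. The claim follows.
\end{proof}

To apply the lemma, we rewrite the kernel. For $a=(A,B,s)$, define the $3\times(2k+4)$ matrices
\[
M_a=[\,A'\ \ B'\ \ \I\ \ {-s'}\,],\qquad N_a=[\,A''\ \ B''\ \ \I\ \ {-s''}\,].
\]
For $w=(g,h,t)$, put $\zeta_w=(g_1,h_1,t')\in\R^{2k+3}$ and $\chi_w=(g_2,h_2,t'',1)\in\R^{2k+4}$. Write $\bar\zeta=(\zeta,1)$. All entries of these matrices and vectors are at most $R$ in absolute value, and
\begin{equation}\label{eq:split}
F_k(a,w)=f(M_a\bar\zeta_w,\,N_a\chi_w).
\end{equation}

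\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bound.}
Write $f(p,q)=b(p,p;q,q)$, where $b$ is linear in each of its four arguments and symmetric in each pair. For a constant $C_*>0$, let
\[
\varphi(p,q)=f(p,q)+C_*\bigl(\|p\|_2^4+\|q\|_2^4\bigr).
\]
The second derivative of $\varphi$ at $(p,q)$ in the direction $(\dot p,\dot q)$ is at least
\[
2f(\dot p,q)+2f(p,\dot q)+8b(p,\dot p;q,\dot q)+4C_*\bigl(\|p\|_2^2\|\dot p\|_2^2+\|q\|_2^2\|\dot q\|_2^2\bigr).
\]
The first two terms are nonnegative, and the third is at most $C\|p\|_2\|\dot p\|_2\|q\|_2\|\dot q\|_2$ in absolute value. So $\varphi$ is convex for a large absolute constant $C_*$, which we fix.

Let $k=\lfloor(m-7)/4\rfloor$. Then $k\ge15$ and $k-14\ge(m-66)/4$. Choose disjoint groups of $2k+3$ and $2k+4$ coordinates of $\R^m$. Let $\zeta(x)$ and $\chi(x)$ be the corresponding subvectors of $(R/\rho)(x-x^\circ)$. The polynomial
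\[
\Phi_a(x)=\varphi\bigl(M_a\bar\zeta(x),\,N_a\chi(x)\bigr)
\]
is convex and has degree at most four. Each of the six affine arguments of $\varphi$ has coefficients of total absolute value at most $Cm^2/\rho$. Hence $\nu\Phi_a$ has coefficients in $[-1,1]$, where $\nu=(\rho/m)^C$ for a suitable absolute constant $C$.

Let $\G_a$ give every player the payoff $-\nu\Phi_a$. Then $\SJ_{\G_a}=-\nu\nabla^2\Phi_a$, so $\G_a\in\M_1$. Let $x_w$ be the point with $\zeta(x_w)=\zeta_w$ that agrees with $x^\circ$ outside the first group. It lies in $\X$ by~\eqref{eq:round}. Let $y_w$ equal $(2\nu)^{-1/2}(\rho/R)\chi_w$ on the second group and zero elsewhere. By~\eqref{eq:split},
\[
\Phi_a(x_w+\tau y_w)=\varphi\bigl(M_a\bar\zeta_w,\ \tau(2\nu)^{-1/2}N_a\chi_w\bigr)
=\Phi_a(x_w)+\frac{\tau^2}{2\nu}F_k(a,w)+O(\tau^4).
\]
This proves~\eqref{eq:realize}. Also $\|y_w\|_1\le(m/\rho)^C$. Lemma~\ref{lem:transfer} gives $r(\eps)\ge\eps^{-(k-14)/750}\ge\eps^{-(m-66)/3000}$.

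\paragraph{Upper bound.}
Put $J=2m^2d^3(m+1)^d$. If $\|\G\|\le2$, then $\|\SJ_\G(x)-\SJ_\G(\tilde x)\|_\op\le J\|x-\tilde x\|_\infty$ on $[-1,1]^m$. Choose a set $\mathcal N\subseteq\X$ of at most $(3J/\eps)^m$ points such that each point of $\X$ is within $\ell_\infty$-distance $\eps/J$ of $\mathcal N$. The class
\begin{equation}\label{eq:net}
\K_\eps=\{\G\mid\|\G\|\le2,\ \ \SJ_\G(x)\preceq-\eps\I\ \text{ for all } x\in\mathcal N\}
\end{equation}
is contained in $\M$ and contains $\M_1+\frac\eps2\Gq$. So it is $\eps$-accurate. Its size is at most $m(3J/\eps)^m+2N$, which is at most $\eps^{-2m}$ if $C(d)$ is large enough. \qed

\subsection{Proof of Theorem~\ref{thm:cubic}}\label{app:cubic}

For a cubic game, $\SJ_\G(x)$ is affine in $x$. It is negative semidefinite on a polytope exactly when it is so at the vertices. This proves the first statement.

For the second, note that~\eqref{eq:round} holds with $\rho=1/m$. Choose a quadratic form $\tilde f$ on $3\times3$ matrices with $\tilde f(pq^\T)=f(p,q)$. By the first inequality in~\eqref{eq:f}, every $3\times3$ matrix $E$ satisfies
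\begin{equation}\label{eq:lift}
\tilde f(pq^\T+E)\ge\kappa\|pq^\T\|_\Fr^2-C\|pq^\T\|_\Fr\|E\|_\Fr-C\|E\|_\Fr^2\ge-C\|E\|_\Fr^2 .
\end{equation}
For $\zeta\in\R^{2k+3}$, define a quadratic form in $(\chi,Y)\in\R^{2k+4}\times\R^{(2k+4)\times(2k+4)}$ by
\[
T_a(\zeta)[\chi,Y]=\tilde f(M_aYN_a^\T)+C_*k^4\|Y-\bar\zeta\chi^\T\|_\Fr^2 .
\]
Apply~\eqref{eq:lift} with $p=M_a\bar\zeta$, $q=N_a\chi$ and $E=M_a(Y-\bar\zeta\chi^\T)N_a^\T$. Since $\|M_a\|_\op,\|N_a\|_\op\le Ck$, the form $T_a(\zeta)$ is positive semidefinite for every $\zeta$ when $C_*$ is a large absolute constant.

Expanding the square shows that $T_a(\zeta)=T_0+\sum_j\zeta_jT_j+\|\zeta\|_2^2T_\infty$, for quadratic forms $T_0,T_j,T_\infty$ that depend polynomially on $a$. For $(\omega,\omega_0)\in\R^{2k+3}\times\R$, put
\[
\widetilde T_a(\omega,\omega_0)=\frac12\Bigl((1+\omega_0)T_0+\sum_j\omega_jT_j+(1-\omega_0)T_\infty\Bigr).
\]
At the point $\pi(\zeta)=(2\zeta,\,1-\|\zeta\|_2^2)/(1+\|\zeta\|_2^2)$, this equals $T_a(\zeta)/(1+\|\zeta\|_2^2)$. These points are dense in the unit sphere, and $\widetilde T_a$ is affine. So $\widetilde T_a$ is positive semidefinite on the unit ball.

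Let $(\chi,Y)$ be $(2k+4)(2k+5)$ of the coordinates of player~1, and let $(\omega,\omega_0)$ be $2k+4$ of the coordinates of player~2. Define the cubic zero-sum game $\G_a$ by
\[
u_1=-u_2=-\nu\,\widetilde T_a(\omega,\omega_0)[\chi,Y],
\]
where $\nu=m^{-C}$ is small enough that $\|\G_a\|\le1$. The off-diagonal blocks of $\SJ_{\G_a}$ vanish because the game is zero-sum. The block of player~2 vanishes because $u_2$ is affine in that player's action. The block of player~1 is the matrix of $-2\nu\widetilde T_a(\omega,\omega_0)$, padded with zeros. Hence $\G_a\in\M_1$.

Let $x_w$ have $(\omega,\omega_0)=\pi(\zeta_w)$ and all other coordinates zero. Let
\[
y_w=\Bigl(\frac{1+\|\zeta_w\|_2^2}{2\nu}\Bigr)^{1/2}\bigl(\chi_w,\ \bar\zeta_w\chi_w^\T\bigr),
\]
placed in the coordinates $(\chi,Y)$. Then~\eqref{eq:split} gives~\eqref{eq:realize}, and $\|y_w\|_1\le m^C$. Lemma~\ref{lem:transfer} completes the proof. \qed

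\subsection{Proofs of Corollaries~\ref{cor:sos} and~\ref{cor:volume}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sos}]
We use~\cite[Theorem~2.10]{Optimal}, which is announced there with a formal proof in Lean. It states that for all $M$ and $d$ there are constants $C_{M,d}$ and $\ell_{M,d}$ with the following property. If $p$ has degree at most $d$ and is nonnegative on $[-1,1]^M$, and $\ell\ge\ell_{M,d}$, then
\[
p+C_{M,d}\,\ell^{-4}\max_{[-1,1]^M}p=\sigma_0+\sum_{j=1}^M(1-z_j^2)\sigma_j ,
\]
where the $\sigma_j$ are sums of squares and every term has degree at most $2\ell$.

Let $\G\in\M_1$. Apply this with $M=2m$ to $p=-y^\T\SJ_\G(x)y$, and call the added constant $\lambda$. Then $\lambda=O_{m,d}(\ell^{-4})$ uniformly in $\G$. Substitute
\[
1-y_j^2=\sum_{i\ne j}y_i^2+(1-\|y\|_2^2),\qquad\lambda=\lambda\|y\|_2^2+\lambda(1-\|y\|_2^2).
\]
The result is an identity~\eqref{eq:sos} for the game $\G+\frac\lambda2\Gq$. So some level $\ell=O_{m,d}(\eps^{-1/4})$ is $\eps$-accurate, and its size is $O_m(\ell^{2m})=O_{m,d}(\eps^{-m/2})$. Finally $m-66\ge m/67$, so Theorem~\ref{thm:main} gives $\eps^{-m/2}\le r(\eps)^C$ for all small $\eps$.
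\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:volume}]
The compact convex set $\M_1$ contains a neighborhood of $\frac12\Gq$, so it has positive volume. Suppose that $\K\subseteq\M$ misses at most a fraction $\gamma$ of it. Let $\tau=\frac32\gamma^{1/N}$, which is less than $1$ for small $\gamma$. For any $\G\in\M_1$, the set $(1-\tau)\G+\tau\M_1$ lies in $\M_1$ and occupies a fraction $\tau^N>\gamma$ of it. So this set meets $\K$, and $\G$ is within distance $2\tau$ of a game in $\K$. Thus $\K$ is $3\gamma^{1/N}$-accurate. For small $\gamma$, Theorem~\ref{thm:main} shows that its size is at least $(3\gamma^{1/N})^{-(m-66)/3000}$.

Conversely, the class $\K_\eps\subseteq\M$ in~\eqref{eq:net} contains a translate of $\M_1$ by a vector of norm $\eps/2$. It therefore misses a fraction $O(\eps)$ of $\M_1$, and its size is at most $\eps^{-2m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

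Lemma~\ref{lem:transfer} and the upper bound in Appendix~\ref{app:main} use three properties of $\SJ_\G$: it is linear in $\G$, its entries and their derivatives obey the stated bounds, and it equals $-2\I$ for $\Gq$. The matrix $\mathbf H_\G$ has the same properties, so both arguments apply to concave games. It remains to realize~\eqref{eq:realize} with $\mathbf H_\G$, for $k=\lfloor(m_*-7)/4\rfloor$.

If some player has at least $m_*$ coordinates, choose both groups in Appendix~\ref{app:main} among them. The games $\G_a$ are concave. Each $y_w$ is supported on this player's block, where $\mathbf H_{\G_a}$ and $\SJ_{\G_a}$ agree. So~\eqref{eq:realize} holds.

Otherwise $d\ge6$, and the opponents of player~1 together have at least $m_*=\lceil m/2\rceil$ coordinates. Choose both groups among those. Let $x_{1,1}$ be the first coordinate of player~1, and define $\G_a$ by
\[
u_1=-\nu\,x_{1,1}^2\,f\bigl(M_a\bar\zeta(x),N_a\chi(x)\bigr),\qquad u_i=0\quad(i\ne1).
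\]
As before, $\nu=(\rho/m)^C$ ensures $\|\G_a\|\le1$. This game has degree at most six, and it is concave because $f\ge0$. Take $x_w$ with $\zeta(x_w)=\zeta_w$ and $\chi(x_w)=\chi_w$, agreeing with $x^\circ$ elsewhere. Take $y_w$ to be $(2\nu)^{-1/2}$ times the unit vector of the coordinate $x_{1,1}$. Then $x_w\in\X$, and~\eqref{eq:split} gives~\eqref{eq:realize}.

In both cases $r_{\mathrm c}(\eps)\ge\eps^{-(k-14)/750}\ge\eps^{-(m_*-66)/3000}$. \qed

\end{document}
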